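# DUALITY THEOREMS UNDER THE FATOU CONDITION FOR PROGRAMMING PROBLEMS IN BANACH FUNCTION SPACES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and problem setting

Let $Z$ be a Banach function space over a $\sigma$-finite measure space $(S,\mu)$, and let $W$ be its associate space, paired with $Z$ by $\langle z,w\rangle=\int zw\,d\mu$. Take a nonempty subset $C$ of a real linear space $X$, a nonempty subset $D$ of $Z$, real functions $f$ on $C$ and $g$ on $D$, and a mapping $A:C\to Z$. We extend $g$ by $-\infty$ outside $D$. Our subject is the pair of problems

(I) Find $M=\inf\{f(x)-g(Ax);\ x\in C\}$,

(II) Find $M^*=\sup\{g^*(w)-f_A^*(w);\ w\in W\}$,

where
$$g^*(w)=\inf_{z\in D}\{\langle z,w\rangle-g(z)\},\qquad f_A^*(w)=\sup_{x\in C}\{\langle Ax,w\rangle-f(x)\}.$$

M. Yamasaki [13, Theorems 3 and 4] proved, for any dual pair, that $M=M^*$ if one of these values is finite and the set
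$$E=\{(Ax-z,\ r+f(x)-g(z));\ x\in C,\ z\in D,\ r\ge 0\}$$
is convex and weakly closed. Weak closedness concerns arbitrary nets, which may be unbounded. We ask when dominated, almost everywhere convergent sequences are enough. Put
$$V(u)=\inf\{f(x)-g(Ax-u);\ x\in C\},\qquad u\in Z.$$
Problem (I) will be called *admissible* if $V$ has a convex epigraph, if $M<\infty$ or $M^*>-\infty$, and if $V$ satisfies the *Fatou condition*:
$$V(u)\le\liminf V(u_n)\quad\text{whenever } u_n\to u \text{ a.e. and } \sup_n|u_n|\in Z .$$
Yamasaki's hypotheses imply admissibility, whereas admissibility does not imply that $E$ is closed.

Whether the Fatou condition leads to multipliers in $W$ has been studied in the theory of risk measures; see S. Biagini and M. Frittelli [1] and K. Owari [9]. It does if the norm of $Z$ is order continuous, if $Z=L^\infty$ (F. Delbaen [4]), or if $Z$ is an Orlicz space whose complementary Young function satisfies the $\Delta_2$-condition (Delbaen and Owari [5]). N. Gao, D. H. Leung and F. Xanthos [7] showed that it does not in an Orlicz space over a nonatomic probability space when both Young functions fail the $\Delta_2$-condition. For these spaces, the positive results known to us require norm boundedness [7] or law invariance [6]. M. Tantrawan and Leung [12] treated monotonically complete Banach lattices having a strictly positive order continuous functional and a subsequence splitting property. In that class the answer is positive exactly when the space or its norm dual is order continuous.

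Call a set $G\subset Z$ *thick* if $G+I_z$ has a norm interior point for some $z\ge0$ in $Z$, where
$$I_z=\{u\in Z;\ |u|\le nz\text{ for some }n\}.$$
Every set with an interior point is thick, and so is every nonempty subset of $L^\infty$. We obtain the following results.

(i) The equality $M=M^*$ holds for all admissible problems with $A(C)-D$ thick if and only if $W$, with the weak topology of the pairing, has Corson's property (C) (§ 3).

(ii) Property (C) holds for every Orlicz space, with no $\Delta_2$-condition. It also holds for the Lorentz and weak $L^p$ spaces with $1<p<\infty$, and for mixed norm spaces built from these (§ 4). In particular, a counterexample of the kind found in [7] cannot be real-valued.

(iii) The equality $M=M^*$ holds for all admissible problems if and only if either $Z$ is order continuous, or every bounded sequence of nonnegative elements has order bounded forward convex combinations (§ 5). This removes the additional hypotheses of [12] for Banach function spaces. We also show that the criterion of [12] becomes false without them.

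All our results concern function spaces. For general dual pairs we add nothing to [13].

## § 2. Preliminaries

A *Banach function space* is a Banach space $Z$ of classes of measurable functions which contains a strictly positive function $e$, and in which $|v|\le|u|$, $u\in Z$ imply $v\in Z$ and $\|v\|\le\|u\|$. Its positive cone is written $Z_+$. The *associate space* $W$ consists of the measurable $w$ for which
$$\|w\|=\sup\Big\{\int|uw|\,d\mu;\ \|u\|\le1\Big\}<\infty .$$
By Fatou's lemma, its unit ball $B_W$ is closed under a.e. convergence. Weak topologies on $Z$ and $W$ always refer to the pairing $\langle\ ,\ \rangle$. We fix a probability measure $\nu$ equivalent to $\mu$.

A sequence $u_n$ converges *in order* to $u$ if $u_n\to u$ a.e. and $\sup|u_n|\in Z$. A set containing all such limits of its sequences is *order closed*. The space $Z$ is *order continuous* if $u_n\downarrow0$ a.e. implies $\|u_n\|\to0$. *Forward convex combinations* of $(u_n)$ are elements $v_n\in\operatorname{conv}\{u_k;\ k\ge n\}$, $n=1,2,\dots$.

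Directly from the definitions,
$$M=V(0),\qquad M^*=\sup_{w\in W}\inf_{u\in Z}\{V(u)-\langle u,w\rangle\},\qquad \{V<\infty\}=A(C)-D. \tag{1}$$
If $V$ is weakly lower semicontinuous, its epigraph is the weak closure of $E$. Theorems 8 and 9 of [13] therefore give

**Proposition 1.** *If problem* (I) *is admissible and all the sets $\{V\le r\}$ are weakly closed, then $M=M^*$.*

The next facts belong to the standard theory of function spaces [14].

**Proposition 2.** (1) *A norm convergent sequence in $Z$ has a subsequence converging in order to the same limit. Hence order closed sets are norm closed.*

(2) *$W$ is a Banach function space. If $Z$ is order continuous, then $W$ is the norm dual of $Z$.*

(3) *If every increasing norm bounded sequence in $Z_+$ has an upper bound in $Z$, then $Z$ is the associate space of $W$, with an equivalent norm.*

We also need the Krein–Šmulian theorem, and the fact that weakly compactly generated spaces are weakly Lindelöf [11].

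**Proposition 3.** (1) *A convex subset of a dual Banach space is weak\* closed if its intersection with each closed ball is weak\* closed.*

(2) *In $L^1$ of a $\sigma$-finite measure, a family of closed convex sets has a common point if every countable subfamily has one.*

Two elementary facts on integrals will be used in § 4. If $h_n,h\ge0$ are integrable, $h\le\liminf h_n$ and $\int h_n\to\int h$, then $h_n\to h$ in $L^1$ (Scheffé's lemma). If $0\le b_n\le c_n$, $b_n\to0$ a.e. and $(c_n)$ converges in $L^1$, then $\int b_n\to0$ (generalized dominated convergence).

## § 3. A duality theorem for thick problems

The following property goes back to H. H. Corson [3].

**Definition.** The pair $(Z,W)$ satisfies *condition* (C) if a family of weakly closed convex subsets of $W$ has a common point whenever every countable subfamily has one.

Let us call a family *reduced* if it consists of nonempty weakly closed convex subsets of $B_W$ and is stable under countable intersections. It is enough to test (C) on reduced families. Indeed, first adjoin all countable intersections to the given family. Some ball $nB_W$ then meets every member, since otherwise a countable intersection would be empty. Intersect with this ball and rescale.

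**Lemma 1.** *Let $F_1\subset F_2\subset\cdots$ be order closed convex sets whose union is thick. Then $F_n+[-z,z]$ has an interior point for some $n$ and some $z\in Z_+$.*

Proof. We claim that $F+[-z,z]$ is norm closed whenever $F$ is order closed and convex. Let $u_j=a_j+b_j\to u$ in norm, with $a_j\in F$ and $|b_j|\le z$. We may assume that $u_j\to u$ in order. The functions $b_j/z$, taken to be $0$ where $z=0$, are bounded in $L^2(\nu)$. By Mazur's theorem, some forward convex combinations of $(b_j)$ converge a.e. to an element $b\in[-z,z]$. The same combinations of $(a_j)$ converge in order to $u-b$, so $u-b\in F$. This proves the claim.

For a suitable $z$, the union of the closed sets $F_n+[-nz,nz]$ has an interior point. Baire's theorem completes the proof.

The next lemma holds in every Banach function space. Its first step is the familiar argument for $L^\infty$; cf. [4].

**Lemma 2.** *Let $F$ be a thick, order closed, convex set containing $0$, and let $y\notin F$. For every $z\in Z_+$ there is $w\in W$ such that $\langle y,w\rangle=1$ and $\langle u,w\rangle\le1$ for all $u\in F\cap I_z$.*

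Proof. By Lemma 1, some set $F+[-z_0,z_0]$ contains a closed ball with centre $u_0$ and radius $\delta>0$. Enlarging $z$ only strengthens the assertion, so we may assume that $z\ge e+z_0+|u_0|+|y|$.

Consider the convex set $H=\{h\in L^\infty;\ hz\in F\}$. Let $h$ lie in the weak\* closure of $H_R=\{h'\in H;\ \|h'\|_\infty\le R\}$. Then $h$ lies in the weak closure of $H_R$ in $L^1(\nu)$, and hence in its norm closure there. Thus $h_n\to h$ a.e. for some $h_n\in H_R$. Since $h_nz\to hz$ in order, $h\in H_R$. By Proposition 3 (1), $H$ is weak\* closed.

Separate $y/z$ from $H$ by an element of $L^1(\mu)$. Since $0\in H$, after normalization we obtain a measurable $w$ with
$$zw\in L^1(\mu),\qquad \int yw\,d\mu=1,\qquad \int uw\,d\mu\le1\quad(u\in F\cap I_z).$$

It remains to show that $w\in W$. If $v\in I_z$ and $\|v\|\le\delta$, then $u_0+v=a+b$ with $a\in F$ and $|b|\le z_0$. Necessarily $a\in I_z$, so
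$$\int vw\,d\mu\le c:=1+\int(z_0+|u_0|)|w|\,d\mu<\infty .$$
Given $u\in Z$ with $\|u\|\le\delta$, apply this to $v=\min(|u|,nz)\operatorname{sgn}w$ and let $n\to\infty$. We get $\int|uw|\,d\mu\le c$, as required.

**Theorem 1.** *For a Banach function space $Z$ the following are equivalent.*

(a) *$M=M^*$ for every admissible problem in which $A(C)-D$ is thick.*

(b) *Every thick, order closed, convex subset of $Z$ is weakly closed.*

(c) *The pair $(Z,W)$ satisfies* (C).

*If they fail, there is an admissible problem with $D=Z$ and $g$ concave and Lipschitz, for which $M=1$ and $M^*=0$.*

Proof. (c) ⇒ (b). Let $F$ be such a set and let $y\notin F$. After a translation we may assume that $0\in F$. As $F$ is norm closed, $y/\alpha\notin F$ for some $\alpha>1$. By Lemma 2, the weakly closed convex sets
$$P_z=\{w\in W;\ \langle y,w\rangle=\alpha,\ \ \langle u,w\rangle\le1\text{ for }u\in F\cap I_z\},\qquad z\in Z_+,$$
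are nonempty. Given $z_1,z_2,\dots$, the element $z=\sum2^{-n}z_n/(1+\|z_n\|)$ satisfies $P_z\subset\bigcap P_{z_n}$. By (C), all the sets $P_z$ have a common point $w$. Every $u\in F$ belongs to $I_{|u|}$, so $w$ strictly separates $y$ from $F$.

(b) ⇒ (a). The sets $F_r=\{V\le r\}$ are convex and order closed. By (1) and Lemma 1, some $F_n$ is thick. Suppose that $F_r$ contains a point $u$, and let $r'>r$. For small $t>0$ we have $(1-t)u+tF_n\subset F_{r'}$. Thus $F_{r'}$ is thick, and hence weakly closed. The same is then true of $F_r=\bigcap_{r'>r}F_{r'}$ as regards weak closedness, and Proposition 1 applies.

(a) ⇒ (c). Suppose that a reduced family $\mathcal P$ has empty intersection. We construct the problem described in the last assertion. The construction is in the spirit of R. Pol's dual characterization of property (C) [10]. Put
$$\sigma_P(u)=\sup_{w\in P}\langle u,w\rangle,\qquad p(u)=\inf_{P\in\mathcal P}\sigma_P(u).$$
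Since $\mathcal P$ is stable under countable intersections, on each countable subset of $Z$ the function $p$ agrees with a single $\sigma_P$. Therefore $p$ is sublinear, $|p(u)|\le\|u\|$, and $p$ satisfies the Fatou condition. Moreover,
$$\text{no } w\in W \text{ satisfies } \langle\,\cdot\,,w\rangle\le p, \tag{2}$$
because the separation theorem would place such a $w$ in every $P\in\mathcal P$. In particular, $p$ takes negative values.

Let $C=\{0\}$, $f(0)=0$, $A0=0$, $D=Z$ and $g(z)=-\max\{1+p(-z),0\}$. Then $V=\max\{1+p,0\}$, the problem is admissible, and $M=1$. Taking $w=0$ in (1) gives $M^*\ge0$.

Suppose that $M^*>0$, so that $V\ge\langle\,\cdot\,,w\rangle+c$ for some $w\in W$ and $c>0$. If $p(u)<0$, then $V(tu)=0$ for large $t$, whence $\langle u,w\rangle<0$. Thus $w\ne0$, and the convex cone
$$\{(p(u)+r,\ \langle u,w\rangle);\ u\in Z,\ r\ge0\}\subset\mathbb R^2$$
misses the open quadrant $\{(a,b);\ a<0,\ b>0\}$. Separation in the plane gives $\lambda,\kappa\ge0$, not both zero, with $\lambda p\ge\kappa\langle\,\cdot\,,w\rangle$. Since $w\neq0$, we have $\lambda>0$. Then $\kappa w/\lambda$ contradicts (2). Hence $M^*=0$.

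Taking $V$ to be an arbitrary translate of a given function, we obtain

**Corollary 1.** *Assume* (C). *Every real-valued convex function $\rho$ on $Z$ which satisfies the Fatou condition has the representation*
$$\rho(u)=\sup_{w\in W}\{\langle u,w\rangle-\rho^*(w)\},\qquad \rho^*(w)=\sup_{v\in Z}\{\langle v,w\rangle-\rho(v)\}.$$

Admissibility can be read from the data in the following common situation.

**Proposition 4.** *Let $C$ be a weakly compact convex subset of a Banach space $X$, let $f$ be convex and lower semicontinuous, and let $A$ be a bounded linear operator on $X$. Suppose that $-g:Z\to(-\infty,\infty]$ is convex and satisfies the Fatou condition. Then $V$ has the same two properties.*

Proof. Convexity is clear. Let $u_n\to u$ in order and $V(u_n)<r$. Choose $x_n\in C$ with $f(x_n)-g(Ax_n-u_n)<r$. This inequality is preserved under convex combinations of the pairs $(x_n,u_n)$. By weak compactness, Mazur's theorem and Proposition 2 (1), we may thus assume that $x_n\to x\in C$ in norm and $Ax_n\to Ax$ in order. It follows that $V(u)\le f(x)-g(Ax-u)\le r$.

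Condition (C) is not automatic.

**Example 1.** Let $S$ be the set of finite sequences of zeros and ones, with counting measure. For $\xi\in\{0,1\}^{\mathbb N}$, write $\xi|n$ for its initial segment of length $n$. Let $Z_0$ be the space defined by
$$\|u\|=\sup_\xi\sum_{n\ge0}|u(\xi|n)|<\infty .$$
Denote by $[s]$ the set of those $\xi$ which extend $s$. A Borel probability measure $m$ on $\{0,1\}^{\mathbb N}$ defines an element $w_m(s)=m([s])$ of the unit ball of the associate space. These elements form the weakly closed convex set given by
$$w\ge0,\qquad w(\emptyset)=1,\qquad w(s)=w(s0)+w(s1).$$

For a closed nowhere dense set $N\subset\{0,1\}^{\mathbb N}$, let $u_N$ be the indicator of the minimal sequences $s$ with $[s]\cap N=\emptyset$. Then $\|u_N\|=1$ and $\langle u_N,w_m\rangle=1-m(N)$. Hence $P_N=\{w_m;\ m(N)=0\}$ is weakly closed and convex. By Baire's theorem, countably many sets $P_N$ always have a common point, given by a Dirac measure.

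On the other hand, every $m$ charges some $N$. If $m$ has an atom, take that point. Otherwise take the complement of an open set of measure less than $1$ containing a countable dense set. Thus (C) fails.

**Example 2.** Rearrangement invariance does not imply (C) either. Number the points of the above set $S$ by $k=1,2,\dots$, so that $\ell^1\subset Z_0\subset\ell^\infty$. Choose disjoint sets $S_k\subset(0,1)$ of measure $t_k=4^{-k^2}$. With $u^*$ the decreasing rearrangement of $|u|$, define $Z$ on $(0,1)$ by the norm
$$\|u\|=\Big\|\Big(t_k^{-1/2}\int_0^{t_k}u^*\Big)_k\Big\|_{Z_0}.$$
Put $Ja=\sum a_kt_k^{-1/2}1_{S_k}$ and $(Tu)_k=t_k^{-1/2}\int_{S_k}u$. Clearly $T:Z\to Z_0$ is bounded. So is $J:Z_0\to Z$, since
$$t_k^{-1/2}\int_0^{t_k}(Ja)^*\le|a_k|+\|a\|_\infty\sum_{j\ne k}2^{-|j^2-k^2|}$$
and the last term is summable in $k$. Both operators preserve order convergence, and $TJ$ is the identity.

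Let $p$ be the function on $Z_0$ constructed in the proof of Theorem 1. If $(Z,W)$ satisfied (C), Corollary 1 and positive homogeneity would give $w\in W$ with $\langle\,\cdot\,,w\rangle\le p\circ T$. The functional $a\mapsto\langle Ja,w\rangle$ would then contradict (2).

## § 4. The case of Orlicz, Lorentz and mixed norm spaces

We derive (C) from a property which is easy to verify. By a *test functional* we mean a bounded real function $N$ on $W$ such that
$$N(w)\le\liminf N(w_n)\quad\text{whenever } |w|\le\liminf|w_n| \text{ a.e.}$$

**Definition.** The pair $(Z,W)$ satisfies *condition* (S) if there are test functionals $N_1,N_2,\dots$ with the following property. Whenever $(w_n)$ is bounded in $W$, $w_n\to w$ a.e., and $N_j(w_n)\to N_j(w)$ for every $j$, we have
$$\int|u|\,|w_n-w|\,d\mu\to0\qquad\text{for every }u\in Z. \tag{3}$$

**Theorem 2.** *Condition* (S) *implies condition* (C).

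Proof. Let $\mathcal P$ be a reduced family. For $z\in Z$ with $z\ge e$, write $\|\cdot\|_z$ and $\operatorname{cl}_z$ for the norm and the closure in $L^1(z\,d\mu)$. This space contains $B_W$ as a closed subset. Put
$$Q_z=\bigcap_{P\in\mathcal P}\operatorname{cl}_zP .$$
By Proposition 3 (2), $Q_z$ is nonempty. Also $Q_z\subset Q_e\subset B_W$, and $Q_e$ is complete for $\|\cdot\|_e$.

We claim that every $Q_z$ is $\|\cdot\|_e$-dense in $Q_e$. Let $w\in Q_e$ and $\varepsilon>0$. The convex sets
$$\{w'\in P;\ \|w'-w\|_e\le\varepsilon\},\qquad P\in\mathcal P,$$
are nonempty, and they form a family stable under countable intersections. By Proposition 3 (2), their closures in $L^1(z\,d\mu)$ have a common point $w''$. Then $w''\in Q_z$, and $\|w''-w\|_e\le\varepsilon$ because $\|\cdot\|_e\le\|\cdot\|_z$. This proves the claim.

Each $N_j$ is lower semicontinuous on the complete metric space $Q_e$, so its points of continuity form a residual set. Choose $w\in Q_e$ at which all the restrictions $N_j|Q_e$ are continuous.

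Let $u\in Z$ and $P\in\mathcal P$, and put $z=e+|u|$. By the claim, there are $w_n\in Q_z$ converging to $w$ for $\|\cdot\|_e$ and almost everywhere. By the choice of $w$, condition (S) gives $\langle u,w_n\rangle\to\langle u,w\rangle$. Since $w_n\in\operatorname{cl}_zP$ and $|u|\le z$, we have $\langle u,w_n\rangle\le\sigma_P(u)$. Thus $\langle u,w\rangle\le\sigma_P(u)$ for every $u\in Z$, which means that $w\in P$. So $w$ is a common point of $\mathcal P$.

Recall that the associate of an Orlicz space $L^\Phi$ is $L^\Psi$, with an equivalent norm, where $\Psi$ is the complementary Young function. The same holds for Musielak–Orlicz spaces, in which $\Phi$ and $\Psi$ also depend on $s\in S$ [8]. Young functions are taken lower semicontinuous.

Next let $Z_1,Z_2$ be Banach function spaces over $(S_1,\mu_1)$, $(S_2,\mu_2)$ whose unit balls are closed under a.e. convergence. The mixed norm space $Z_1(Z_2)$ consists of the measurable $u$ on $S_1\times S_2$ for which $s\mapsto\|u(s,\cdot)\|_{Z_2}$ belongs to $Z_1$. Its unit ball has the same closedness property, and its associate is $W_1(W_2)$ [2].

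**Theorem 3.** *Condition* (S) *holds in each of the following cases.*

(1) *$Z$ or $W$ has a norm dense principal ideal. This is so if $Z$ or $W$ is order continuous.*

(2) *$Z$ is an Orlicz space or a Musielak–Orlicz space.*

(3) *$Z=Z_1(Z_2)$ is a mixed norm space as above, and both pairs $(Z_i,W_i)$ satisfy* (S).

Proof. In each case we name the test functionals, take $w_n$ and $w$ as in the definition of (S), and prove formula (3).

(1) If $I_z$ is dense in $Z$, use $N(w)=\arctan\int z|w|\,d\mu$. Scheffé's lemma and generalized dominated convergence give $\int z|w_n-w|\,d\mu\to0$. This proves the assertion for $u\in I_z$. It extends to all $u$ because $(w_n)$ is bounded.

If $e'\ge0$ generates a dense ideal of $W$, use $N_j(w)=\arctan\|(|w|-je')^+\|$. We have
$$|w_n-w|\le\min(|w_n-w|,\,2je')+(|w_n|-je')^++(|w|-je')^+ .$$
Consequently
$$\limsup_n\int|u||w_n-w|\,d\mu\le2\|u\|\,\|(|w|-je')^+\|.$$
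By density, the right side tends to $0$ as $j\to\infty$.

(2) Use $N_j(w)=\arctan\int\Psi(|w|/j)\,d\mu$, with $\arctan\infty=\pi/2$. Choose $j$ so large that the functions $h_n=\Psi(|w_n|/j)$ and $h=\Psi(|w|/j)$ have integrals at most $1$. Scheffé's lemma gives $h_n\to h$ in $L^1$. Given $u\in Z$, choose $\lambda>0$ such that $\Phi(|u|/\lambda)$ is integrable. By Young's inequality,
$$|u|\,|w_n-w|\le\lambda j\,\{2\Phi(|u|/\lambda)+h_n+h\},$$
and generalized dominated convergence applies.

(3) Let $N^1_j$ and $N^2_j$ be the test functionals of the two pairs, and let $\nu_1$ be a probability measure equivalent to $\mu_1$. Put $a_w(s)=\|w(s,\cdot)\|_{W_2}$. Use the functionals
$$N_j^1(a_w),\qquad\int N_j^2(w(s,\cdot))\,d\nu_1(s),\qquad\int\arctan a_w\,d\nu_1 .$$
The integrands are measurable. Indeed, for the topology of local convergence in measure, the map $s\mapsto w(s,\cdot)$ is measurable, and $N_j^2$ and the norm of $W_2$ are lower semicontinuous. Fatou's lemma shows that we have defined test functionals.

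It suffices to prove the required convergence along a further subsequence of any given subsequence. By Scheffé's lemma and a diagonal argument, we may therefore assume that for almost every $s$,
$$a_{w_n}(s)\to a_w(s)<\infty,\qquad N_j^2(w_n(s,\cdot))\to N_j^2(w(s,\cdot))\quad\text{for all }j.$$
Let $u\in Z$, and put $c(s)=\|u(s,\cdot)\|_{Z_2}$, so that $c\in Z_1$. Condition (S) for the inner pair gives
$$b_n(s):=\int|u(s,\cdot)|\,|w_n(s,\cdot)-w(s,\cdot)|\,d\mu_2\to0\quad\text{a.e.}$$
Condition (S) for the outer pair gives $c\,a_{w_n}\to c\,a_w$ in $L^1(\mu_1)$. Since $b_n\le c\,(a_{w_n}+a_w)$, we conclude that $\int b_n\,d\mu_1\to0$.

For $1<p<\infty$, the Lorentz space $L^{p,q}$ is order continuous when $1\le q<\infty$, and $L^{p,\infty}$ has an order continuous associate. Combining Theorems 1, 2 and 3, we arrive at

**Corollary 2.** *Let $Z$ be an Orlicz or Musielak–Orlicz space, a space $L^p$ with $1\le p\le\infty$, a space $L^{p,q}$ with $1<p<\infty$ and $1\le q\le\infty$, or a mixed norm space formed from finitely many of these. Then $M=M^*$ for every admissible problem in which $A(C)-D$ is thick, in particular whenever $g$ is finite on all of $Z$. Every real-valued convex function on $Z$ satisfying the Fatou condition has the representation of Corollary* 1.

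## § 5. Domination condition

We now drop the assumption of thickness. The relevant property is the one which Delbaen and Owari [5] established for dual Orlicz spaces.

**Definition.** The space $Z$ satisfies *condition* (D) if every norm bounded sequence in $Z_+$ has forward convex combinations $v_n$ with $\sup v_n\in Z$.

In the next theorem, the proof of sufficiency follows the method of [5]. The doubly indexed family used for necessity is modelled on the counterexample in [7], but it requires no disjointness and no splitting of sequences.

**Theorem 4.** *For a Banach function space $Z$ the following are equivalent.*

(a) *$M=M^*$ for every admissible problem.*

(b) *Every order closed convex subset of $Z$ is weakly closed.*

(c) *$Z$ is order continuous or satisfies* (D).

*If they fail, there is an admissible linear programming problem in countably many variables, with $D=Z_+$ and $g=0$ on $D$, for which $M=1$ and $M^*=0$.*

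Proof. (c) ⇒ (b). If $Z$ is order continuous, use Proposition 2 (1), (2) and Mazur's theorem.

Assume (D). Applied to an increasing bounded sequence, it shows that the hypothesis of Proposition 2 (3) holds. We check that $W$ is order continuous. Otherwise there are $w_n\downarrow0$ in $W$, a number $\delta>0$, and $u_n\in Z_+$ with $\|u_n\|\le1$ and $\langle u_n,w_n\rangle\ge\delta$. Take forward convex combinations $v_n\le z\in Z$. Since $(w_n)$ decreases,
$$\langle z,w_n\rangle\ge\langle v_n,w_n\rangle\ge\delta,$$
which contradicts dominated convergence. By Proposition 2 (2), (3), the space $Z$ is thus the norm dual of $W$.

Let $F$ be convex and order closed. By Proposition 3 (1), it suffices to show that $F$ contains every point $u$ in the weak closure of a bounded convex set $F_0\subset F$. Choose a strictly positive $e'\in W$. Since $e'L^\infty\subset W$, the point $u$ lies in the weak closure of $F_0$ in $L^1(e'\,d\mu)$, and hence in its norm closure there. So $u_n\to u$ a.e. for some $u_n\in F_0$. Apply (D) to $(|u_n|)$. The corresponding convex combinations of $(u_n)$ converge to $u$ in order, and $u\in F$.

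(b) ⇒ (a) follows from Proposition 1.

(a) ⇒ (c). Suppose that (c) fails. Then there are $y_k\downarrow0$ in $Z$ with $\|y_k\|\ge1$. There are also $h_k\in Z_+$ with $\|h_k\|\le1$ and the following property:

(∗) for each $z\in Z$ there is $K$ such that no element of $\operatorname{conv}\{h_k;\ k\ge K\}$ is bounded above by $z$.

For $n,k\ge1$ put
$$q_{nk}=\frac1n\,h_k+n\,y_k .$$
Let $X$ be the space of summable families $a=(a_{nk})$ for which the pointwise sum $\sum|a_{nk}|q_{nk}$ belongs to $Z$. Set
$$C=\Big\{a\in X;\ a\ge0,\ \sum a_{nk}\le1\Big\},\qquad f(a)=1-\sum a_{nk},\qquad Aa=-\sum a_{nk}q_{nk},$$
and let $D=Z_+$ and $g=0$ on $D$. Then
$$V(u)=\inf\Big\{f(a);\ a\in C,\ \sum a_{nk}q_{nk}\le-u\Big\}$$
is convex and nonnegative.

Only $a=0$ is feasible for $u=0$, so $M=1$. Moreover $V(-q_{nk})=0$. Hence for every $w\in W$,
$$\inf_u\{V(u)-\langle u,w\rangle\}\le\langle q_{nk},w\rangle\le\frac{\|w\|}{n}+n\langle y_k,|w|\rangle .$$
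Letting first $k\to\infty$ and then $n\to\infty$, we get $M^*\le0$. The choice $w=0$ shows that $M^*=0$.

It remains to verify the Fatou condition. Let $u_j\to u$ a.e., with $|u_j|\le z\in Z$ and $V(u_j)<r$. Choose $a^j\in C$ such that
$$f(a^j)<r,\qquad\sum a^j_{nk}q_{nk}\le-u_j\le z. \tag{4}$$
We show that $(a^j)$ is relatively compact in $\ell^1$. Let $G$ be a finite set of indices, and let $K$ be its largest second index. Then $(\sum_G na^j_{nk})\,y_K\le z$. Taking norms and letting $G$ increase, we find
$$\sum_{n,k}n\,a^j_{nk}\le\|z\|.$$
Given $\varepsilon>0$, choose an integer $N\ge1$ with $N\ge\|z\|/\varepsilon$. The mass of $a^j$ on $\{n>N\}$ is then at most $\varepsilon$.

Now choose $K$ by (∗), applied to $Nz/\varepsilon$. The mass of $a^j$ on $\{n\le N,\ k\ge K\}$ is also at most $\varepsilon$. Otherwise some finite subset $G$ of this region would have mass $\theta>\varepsilon$, and (4) would give
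$$\sum_G\frac{a^j_{nk}}{\theta}\,h_k\le\frac N\theta\,z\le\frac N\varepsilon\,z,$$
contrary to (∗). Thus every $a^j$ has mass at most $2\varepsilon$ outside one fixed finite set, and relative compactness follows.

Let a subsequence of $(a^j)$ converge in $\ell^1$ to $a$. Passing to the limit in the finite partial sums of (4), we obtain $\sum a_{nk}q_{nk}\le-u$. Therefore $a\in C$ and $V(u)\le f(a)\le r$. The problem is admissible, and (a) fails.

We finish by applying this criterion to two classical scales.

**Proposition 5.** (1) *For $Z=L^p(L^q)$ on $(0,1)^2$, with $1\le p,q\le\infty$, the statements of Theorem* 4 *hold exactly when $p,q<\infty$, or $p>1$ and $q=\infty$.*

(2) *They fail for $Z=L^{p,\infty}(0,1)$, $1<p<\infty$.*

Proof. Among these spaces, the order continuous ones are the spaces $L^p(L^q)$ with $p,q<\infty$. We examine (D) for the others.

It is evident for $L^\infty(L^\infty)$. Let $1<p<\infty$, and let $(u_n)$ be a bounded nonnegative sequence in $L^p(L^\infty)$. The functions $s\mapsto\|u_n(s,\cdot)\|_\infty$ have forward convex combinations converging in $L^p$, and a subsequence of these is bounded above by one function in $L^p$. That function dominates the corresponding combinations of $(u_n)$, so (D) holds. For $L^1(L^\infty)$, condition (D) fails, since we saw that it forces the associate space to be order continuous.

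For the remaining spaces, let $\Pi$ be the countable set of sequences of positive integers $\pi=(k_0<k_1<\dots<k_m)$ with $m=m(\pi)\ge1$. Suppose that $h_{\pi,i}\ge0$, $1\le i\le m(\pi)$, are functions with pairwise disjoint supports. Define
$$h_k=\sum\{h_{\pi,i};\ \pi\in\Pi,\ k_{i-1}\le k<k_i\}.$$
Assume that $z$ dominates a sequence of forward convex combinations of $(h_k)$. For any $m$, we can select $m$ of these combinations whose indices lie in successive intervals $[k_{i-1},k_i)$. For the resulting $\pi$,
$$z\ge h_{\pi,1}+\dots+h_{\pi,m}. \tag{5}$$

In $L^\infty(L^q)$ with $q<\infty$, take disjoint sets $S_\pi\subset(0,1)$ of positive measure, and put
$$h_{\pi,i}(s,t)=m^{1/q}\,1_{S_\pi}(s)\,1_{((i-1)/m,\ i/m)}(t).$$
Then $\|h_k\|\le1$, whereas (5) gives $\|z\|\ge m^{1/q}$ for every $m$.

In $L^{p,\infty}$, choose distinct powers $t_\pi$ of $1/2$ with $\sum m(\pi)t_\pi\le1$. Choose disjoint sets $S_{\pi,i}$ of measure $t_\pi$, and put $h_{\pi,i}=t_\pi^{-1/p}1_{S_{\pi,i}}$. For $\lambda>0$,
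$$\mu\{h_k>\lambda\}\le\sum\{t_\pi;\ t_\pi<\lambda^{-p}\}\le2\lambda^{-p},$$
so $(h_k)$ is bounded. But (5) gives $\sup_\lambda\lambda\,\mu\{z\ge\lambda\}^{1/p}\ge m^{1/p}$ for every $m$. In both cases (D) fails.

In $L^\infty(L^2)$, disjoint functions satisfy $\|\sum u_i\|^2\le\sum\|u_i\|^2$. This space therefore contains no lattice copy of $\ell^1$, and its norm dual is order continuous. By Proposition 5, the criterion of [12] does not extend to all Banach function spaces.

Finally, Corollary 2 applies to $L^1(L^\infty)$, $L^\infty(L^q)$ with $q<\infty$, and $L^{p,\infty}$ with $1<p<\infty$. Proposition 5 shows that thickness cannot be omitted in any of these spaces. Since the bounded functions are dense in $L^1(L^\infty)$, it also shows that $I_z$ cannot be replaced by its norm closure in the definition of a thick set.
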